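# The Margin Ratio Governs the Cost of Identifying All ε-Best Arms in Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of all $\varepsilon$-best arms among $K$ arms in $\mathbb R^d$ with error probability $\delta$. The known guarantee for this problem exceeds its benchmark by a factor $d$ and further logarithms. We show that this factor can be replaced by the square of the *margin ratio* $r=1+\alpha/\beta$, where $\alpha$ and $\beta$ are the distances from the threshold to the nearest arm above and below it. With $T^*$ the characteristic time, one algorithm uses $O(r^2T^*\log(K/\delta)+d\log K)$ samples in expectation, up to an iterated logarithm. On every instance, $r\le2$ for half of the nontrivial values of $\varepsilon$. For all $d$ and $K$, all $r\ge2$ and all $\delta\le0.01$, we also show that the worst-case cost per unit of $T^*$ is, up to universal constants,
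$$\log\tfrac1\delta+\min\Big\{r^2\big(\log\tfrac1\delta+\min\{d,\log eK\}\big),\ d\min\{d,\log\tfrac{eK}{d}\}\Big\}.$$

**Key words:** linear bandits, pure exploration, all $\varepsilon$-best arms, optimal design, sample complexity

## 1. Introduction

An early drug screen should return every compound whose potency is close to the best, because many candidates later fail for reasons that the screen does not measure. Assays are noisy and costly, and libraries are large. A linear model lets one assay inform on many compounds. The task is then to identify all $\varepsilon$-best arms of a linear bandit with few samples.

The manuscript *Pure Exploration Linear Bandit Drug Discovery* (Anonymous), called the source below, proposes the algorithm LinFACTE for this task. Its main result, Theorem 5, bounds the expected number of samples, conditionally on a high-probability event, by
$$C_4\,d\,R\,\log\!\big(2K(R+1)/\delta\big)\,H+(\text{rounding cost})\cdot R. \tag{1}$$
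Here $H$ is a design complexity, written $(\Gamma^*)^{-1}$ there, and $R=\lceil\log_2(4/\min\{\alpha,\beta\})\rceil$. The factor $d$ is large when compounds have many features. We ask when this factor is needed, and what replaces it otherwise.

### 1.1. Main Contributions

On the algorithmic side, we introduce LinMARC (Linear Margin-Adaptive Reweighting and Certification). Its main component learns a design for all gap scales at once in $O(\log K)$ rounds. Theorem 2 improves (1) in four ways:

- The factor $d$ becomes $\min\{d,r^2\}$.
- That factor no longer multiplies $H\log(1/\delta)$.
- The factor $R$ disappears.
- The expectation is unconditional, and no separation between arms is assumed.

For bounded $r$ and $\delta\le1/K$, LinMARC is instance-optimal up to a constant factor, apart from an iterated logarithm and an additive rounding cost $O(d\log K)$.

On the theoretical side, Theorems 1 and 3 show that the dependence on $d$, $K$, $r$ and $\delta$ is jointly optimal in the worst case. The cost has four regimes as $\delta$ decreases. No bound of the form "$T^*\log(1/\delta)$ plus a term free of $\delta$" describes all four. We use $T^*$ as the benchmark because $H$ is not a valid lower bound (Remark 1).

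### 1.2. Related Literature

**1.2.1. Sequential Experiments in Drug Discovery.** Free and Wilson (1964) model potency as a sum of substituent effects. Negoescu et al. (2011) use this model to search for a single best compound.

**1.2.2. Pure Exploration.** Mason et al. (2020) introduced the all $\varepsilon$-best problem for unstructured arms. They observed that their algorithm $(\mathrm{ST})^2$ is within a factor $\log K$ of optimal when $\alpha$ and $\beta$ are comparable, and that an extra cost can arise when $\beta\ll\alpha$. This is the origin of our parameter $r$. Al Marjani et al. (2022) obtained the exact asymptotic complexity for unstructured arms. Proposing an answer with constant confidence and then verifying it follows Karnin (2016) and Chen et al. (2017).

**1.2.3. Pure Exploration for Linear Bandits.** Degenne et al. (2020) attain $T^*\log(1/\delta)$ as $\delta\to0$ for general identification tasks with bounded parameters. At fixed $\delta$, elimination methods pay a factor for the number of gap scales. Examples are Fiez et al. (2019) and Katz-Samuels et al. (2020) for the best arm, and Mason et al. (2022) for level sets, including the multiplicative version of our task. The closest works are the source and Li et al. (2025), which uses the same benchmark $H$.

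Maiti et al. (2026) obtain a $d\log(K/d)$ rate for finding one $\varepsilon$-best arm. Meisami (2026) shows that estimating the optimal value on the cube costs order $d^2/\log d$ at unit accuracy, and asks whether any action set costs more. Our lower bound also rests on the difficulty of estimating a value, and it answers this question (Remark 3).

We borrow proportional fairness (Kelly 1997), multiplicative weights (Littlestone and Warmuth 1994), quantile elimination (Even-Dar et al. 2006), linear tests against convex sets (Goldenshluger et al. 2015), and soft covering (Wyner 1975, Han and Verdú 1993).

## 2. Problem Formulation

We write $[K]=\{1,\dots,K\}$ and $\|x\|_A^2=x^\top Ax$. The letters $c$ and $C$ denote positive universal constants that may change between lines.

### 2.1. Linear Bandits

The arms are $K\ge2$ distinct known vectors $a_1,\dots,a_K$ that span $\mathbb R^d$. Arm $i$ has mean $\mu_i=\mu_i(\theta)=a_i^\top\theta$ for an unknown $\theta\in\mathbb R^d$. A pull returns the mean plus noise that is 1-sub-Gaussian given the past and the chosen arm. Lower bounds use independent $N(0,1)$ noise. In the analysis, arm 1 is a best arm and $\Delta_i=\mu_1-\mu_i$.

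### 2.2. All ε-Best Arms Identification

Fix $\varepsilon>0$. The arms in $G=G(\theta)=\{i:\Delta_i\le\varepsilon\}$ are *good*, and the others are *bad*. Put
$$\alpha=\min_{i\in G}(\varepsilon-\Delta_i),\qquad \beta=\min_{i\notin G}(\Delta_i-\varepsilon),\qquad \omega=\min\{\alpha,\beta\},\qquad r=r(\theta)=1+\alpha/\beta .$$
If no arm is bad, then $\beta=\infty$. We call $\theta$ *regular* if $\alpha>0$.

### 2.3. Probably Approximately Correct Algorithms

An algorithm samples adaptively, stops at a time $\tau$ and returns a set. It is *$\delta$-PAC* if it returns a wrong set with probability at most $\delta$ under every $\theta$, and stops almost surely under every regular $\theta$.

### 2.4. Optimal Design

A *design* is a distribution $p$ on $[K]$, and $V_p=\sum_ip_ia_ia_i^\top$. Whenever $V_p^{-1}$ appears, $V_p$ is required to be invertible. We use two known results.

- (Kiefer and Wolfowitz 1960.) Some design $p_G$, called G-optimal, satisfies $\max_i\|a_i\|^2_{V_{p_G}^{-1}}=d$.
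- (Allen-Zhu et al. 2021.) There is a universal integer $C_0$ with the following property. For every design $p$ and integer $N\ge C_0d$, one can compute a list of at most $N$ arms whose information matrix $V=\sum aa^\top$ satisfies $V\succeq(N/2)V_p$.

The routine $\mathrm{Batch}(p,N)$ pulls this list and returns the least squares estimate $\hat\theta$ from these pulls alone. Given the past, for every fixed $y$,
$$y^\top(\hat\theta-\theta)\text{ is sub-Gaussian with variance proxy }\|y\|^2_{V^{-1}}\le\tfrac2N\|y\|^2_{V_p^{-1}},\qquad \mathbb E\|\hat\theta-\theta\|_V^2\le d. \tag{2}$$

### 2.5. Further Notation

For $x\in\mathbb R^K$ and $S\subseteq[K]$, let $|x|_p^2=\sum_ip_ix_i^2$ and $\mathrm{dist}_p(x,S)=\inf\{|x-\mu(\vartheta)|_p:G(\vartheta)\ne S\}$. The *characteristic time* is
$$T^*=2/D^2,\qquad D=\max_p\mathrm{dist}_p(\mu,G).$$
Under Gaussian noise, every $\delta$-PAC algorithm has $\mathbb E\tau\ge T^*\log(1/(2.4\delta))$ (Garivier and Kaufmann 2016, Degenne et al. 2020).

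A *certificate* for $S$ is a list of at most $K^2$ inequalities $y^\top\vartheta>c_y$ that together imply $G(\vartheta)=S$. The *slack* of an inequality at $\theta$ is $y^\top\theta-c_y$. The *difficulty* of the certificate under a design $p$ is
$$Q=\max_y\ \|y\|^2_{V_p^{-1}}\big/(y^\top\theta-c_y)^2 ,$$
with $Q=\infty$ unless all slacks are positive. By the Cauchy–Schwarz inequality, every certificate and design satisfy
$$T^*\le2Q. \tag{3}$$

The certificate for $S$ with *anchor* $b$ consists of
$$(a_i-a_j)^\top\vartheta>-\varepsilon\quad(i\in S,\ j\ne i),\qquad (a_b-a_j)^\top\vartheta>\varepsilon\quad(j\notin S). \tag{4}$$
The benchmark $H$ in (1) is twice the infimum over $p$ of the difficulty of (4) with $S=G$ and $b=1$. Finally, put
$$g_j=\min\{|\Delta_j-\varepsilon|,\ \Delta_j+\omega\}\ge\omega,\qquad \rho=\inf_p\max_j\ \|a_j-a_1\|^2_{V_p^{-1}}\big/g_j^2,$$
$$L=\min\{d,\log eK\},\qquad L_0=\min\{d,\log(eK/d)\},\qquad \ell=\log(1/\delta),\qquad \ell_x=\ell+\log\log(x+e^e).$$

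## 3. Algorithm

### 3.1. General Framework

LinMARC runs in phases with doubling budgets $N$. In each phase, two pilots each propose a set, a certificate and a design. Every proposal is tested on fresh samples. Correctness depends only on the tests, so a pilot needs to succeed only with constant probability.

**Algorithm 1 (LinMARC).** The inputs are $\varepsilon$, $\delta$ and an integer $N_0\ge C_0d$, by default $C_0d$. For $k=1,2,\dots$:

1. Set $N=2^kN_0$ and $\delta_k=\delta/(4k^2)$.
2. Run the anchor pilot and the design pilot with budget $N$.
3. Test each proposal at level $\delta_k$. If one is accepted, return its set.

### 3.2. Linear Margin-Adaptive Reweighting and Certification

**3.2.1. Sampling Rule: The Anchor Pilot.** This pilot first computes an estimate $\hat\theta$. If $L=d$, it uses $\mathrm{Batch}(p_G,N)$. Otherwise it uses Algorithm 2.

**Algorithm 2 (Reweighting).** Let $M=\lceil1000\log2K\rceil$ and $n=\lfloor N/M\rfloor$. If $n<C_0d$, the pilot makes no proposal. Otherwise start with uniform distributions $w$ and $u$ on $[K]$, and repeat the following round $M$ times.

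1. Draw 100 *candidates* independently from $w$, and let $\zeta$ be their empirical distribution. Put $\nu(s,j)=\zeta(s)\,(w(j)+u(j)+\zeta(j))/3$.
2. Among designs with all $p_i\ge1/(2K)$, let $p$ minimize $\sum_{s\ne j}\nu(s,j)\log\|a_j-a_s\|^2_{V_p^{-1}}$.
3. Run $\mathrm{Batch}(p,n)$. Let $\hat\mu$ be the estimated means, and let $\sigma_{sj}=\|a_j-a_s\|_{V^{-1}}$.
4. Let the *pivot* $b$ be the candidate with the largest $\hat\mu_b$. Score every arm $j$ by
$$U_j=\hat\mu_j-\hat\mu_b+10\sigma_{bj},\qquad Z_j=10\sigma_{bj}-|\hat\mu_j-\hat\mu_b+\varepsilon| .$$
5. Let $\bar U$ be the least number with $w\{j:U_j\le\bar U\}\ge0.9$. Call $j$ *$w$-marked* if $U_j\le\bar U$. Multiply $w(j)$ by $0.9$ for these arms and renormalize. Do the same with $u$ and $Z$, which defines $\bar Z$ and the *$u$-marked* arms.

After the last round, repeat all pulls of all $M$ rounds. Return the least squares estimate $\hat\theta$ from the repeated pulls.

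Let $\hat\Delta_j$ be the gaps under $\hat\theta$, and let $\hat\omega=\min_j|\hat\Delta_j-\varepsilon|$. Call an anchor $b$ *admissible* if $\hat\Delta_b\le\hat\omega/10$. The pilot proposes $S=G(\hat\theta)$ with certificate (4). It chooses an admissible anchor and a design that minimize the difficulty at $\hat\theta$, up to a factor 2.

**3.2.2. Sampling Rule: The Design Pilot.** This pilot covers the case in which $r$ is large or $\delta$ is very small.

1. Run $\mathrm{Batch}(p_G,N)$ to get $\hat\theta$. Put $S=G(\hat\theta)$, $x(0)=\mu(\hat\theta)$ and $n_0=N/d$.
2. For $s=0,\dots,N-1$, let $p_s$ maximize $\mathrm{dist}_p(x(s),S)$, and pull one arm drawn from $p_s$. If arm $i$ has now been pulled $n_i$ times in this step, with total reward $Y_i$, set $x_i(s+1)=(n_0x_i(0)+Y_i)/(n_0+n_i)$.
3. Choose $s\in\{0,\dots,N-1\}$ uniformly. Let $\bar p$ be the average of $p_s$ and the uniform design. Run $\mathrm{Batch}(\bar p,N)$ to get $\tilde\theta$.
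4. Consider the closed convex sets $\{\vartheta:(a_j-a_i)^\top\vartheta\ge\varepsilon\}$ for $i\in S$, $j\ne i$, and $\{\vartheta:\max_j(a_j-a_i)^\top\vartheta\le\varepsilon\}$ for $i\notin S$. For each set, let $\pi$ be the projection of $\tilde\theta$ onto it in the norm $\|\cdot\|_{V_{\bar p}}$. List the inequality $y^\top\vartheta>y^\top\pi$ with $y=V_{\bar p}(\tilde\theta-\pi)$.

The union of these sets is the closure of $\{\vartheta:G(\vartheta)\ne S\}$, and each inequality fails throughout its set. The list is therefore a certificate for $S$. The pilot proposes it with the design $\bar p$.

**3.2.3. Stopping Rule and Decision Rule.** To test a proposal with design $p$, run $\mathrm{Batch}(p,N)$ to get $\check\theta$. Accept if every listed inequality satisfies
$$y^\top\check\theta-c_y>\|y\|_{V^{-1}}\sqrt{2\log(1/\delta_k)} .$$
A phase uses at most $7N$ samples.

## 4. Main Theoretical Results

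### 4.1. Measures of Problem Complexity

The margin ratio controls how far apart the three complexity measures can be.

**LEMMA 1.** *Every regular instance satisfies $T^*\le H\le8\rho\le16r^2T^*$.*

**Remark 1.** Theorem 3 of the source asserts that $\mathbb E\tau\ge H\log(1/(2.4\delta))$. This can fail by an unbounded factor, because an arm other than arm 1 may be a cheaper anchor. Take $\varepsilon=1$, $\beta\le1/2$, arms $e_1,e_2,0,-e_2/\beta$, and $\theta=(1+\beta,1+\beta/2)$. Comparing arms 1 and 3 gives $H\ge2/\beta^2$. Now use anchor 2 and the uniform design on arms 1 and 4. The inequality for arm 3 has squared norm $2\beta^2$ and slack $\beta/2$. All other inequalities have squared norm at most 8 and slack at least $1/2$. Hence $T^*\le64$ by (3), and Theorem 2 gives a bound independent of $\beta$.

### 4.2. A Lower Bound on the Sample Complexity

Define
$$\mathcal N(d,K,r,t,\delta)=\sup_{\text{arms},\,\varepsilon}\ \ \inf_{\delta\text{-PAC}}\ \ \sup\big\{\mathbb E_\theta\tau:\ \theta\text{ regular},\ r(\theta)\le r,\ T^*(\theta)\le t\big\}.$$
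The noise is Gaussian, and the outer supremum is over sets of at most $K$ arms in dimension at most $d$. Put
$$\Phi=\ell+\min\{r^2(\ell+L),\ dL_0\}.$$

**THEOREM 1.** *For all $d\ge1$, $K\ge\max\{d,2\}$, $r\ge2$, $t>0$ and $\delta\le0.01$, we have $\mathcal N(d,K,r,t,\delta)\ge c\,t\,\Phi$.*

The proof is in Section EC.1. The hard instances have two anchors. One costs order $r^2t\ell$ to verify, or order $r^2tL$ to find. The other is cheap to verify, which keeps $T^*\le t$, but it costs order $dL_0t$ to detect.

### 4.3. Upper Bounds of the LinMARC Algorithm

**THEOREM 2.** *For every $\delta\in(0,1)$, LinMARC is $\delta$-PAC. With the default $N_0$, on every regular instance,*
$$\mathbb E\tau\le C\Big[d+\min\big\{H\ell_H+(\rho+d)L,\ \ T^*(\ell_{T^*}+dL_0)\big\}\Big]. \tag{5}$$
*In particular, by Lemma 1,*
$$\mathbb E\tau\le C\big[r^2T^*(\ell_{r^2T^*}+L)+dL\big]. \tag{6}$$

In terms of the benchmark of the source, (5) is at most $C[H(\ell_H+\min\{r^2,d\}L)+dL]$. It is also at most $C[d+H(\ell_H+d\log eK)]$. The G-optimal design gives $H\le8d/\omega^2$, so $\ell_H\le C\log(2K(R+1)/\delta)$ when $R\ge1$. Thus (5) implies a bound of the form (1), whose rounding cost is of order $d$.

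**THEOREM 3.** *Under the conditions of Theorem 1, if $t\ge d$, then*
$$c\,t\,\Phi\le\mathcal N(d,K,r,t,\delta)\le C\,t\,\Phi .$$

When $r^2L\le dL_0$, there are four regimes.

| Range of $\ell=\log(1/\delta)$ | Order of $\Phi$ |
|---|---|
| $\ell\le L$ | $r^2L$ |
| $L\le\ell\le dL_0/r^2$ | $r^2\ell$ |
| $dL_0/r^2\le\ell\le dL_0$ | $dL_0$ |
| $\ell\ge dL_0$ | $\ell$ |

**Remark 2.** Suppose that $\mathcal N\le C_1t(\ell+A)$ for all $\delta\le0.01$, with $A$ free of $\delta$. Let $c$ be the constant of Theorem 1, and suppose that $r^2\ge2C_1/c$ and $dL_0\ge5r^2$. Taking $\ell=dL_0/r^2$ gives $A\ge c\,dL_0/(2C_1)$. At $\delta=0.01$, however, the true cost is only $O(tr^2L)$. For fixed large $r$ and $K\ge d^2$, every such two-term bound is therefore loose by a factor of order $d$.

Large margin ratios are rare as $\varepsilon$ varies.

**COROLLARY 1.** *Fix the arms, a parameter $\theta$ with largest gap $\Delta_{\max}>0$, and $\xi\in(0,1)$. For all $\varepsilon\in(0,\Delta_{\max})$ outside a set of length $\xi\Delta_{\max}$, the instance is regular and (6) holds with $r$ replaced by $1/\xi$.*

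*Proof.* If $\varepsilon$ lies strictly between consecutive distinct gaps $\Delta<\Delta'$, then $r=(\Delta'-\Delta)/(\Delta'-\varepsilon)$. This exceeds $1/\xi$ on a fraction $\xi$ of the interval. ∎

**4.3.1. Proof Sketch of Theorem 2.** The logarithmic criterion in Algorithm 2 does not depend on the scale of any contrast. For most pairs under $\nu$, its design is therefore nearly as accurate as the unknown design that attains $\rho$. Each round marks 90% of the weight, so every arm is marked in most rounds. An arm with a wide confidence interval has high scores, so marked arms must have been measured accurately. Pooling the rounds then gives one design that is accurate for all arms. Sections EC.2 and EC.3 give the full proofs.

## 5. Conclusion

The dimension factor in the cost of finding all $\varepsilon$-best arms can be replaced by the squared margin ratio, and $t\Phi$ is the order of the worst-case cost. The lower bound is a worst case over arm sets, so particular libraries may be easier. The iterated logarithm in Theorem 2 comes from not knowing the scale of $T^*$, an effect already present in testing the sign of one mean (Farrell 1964). The constants are large, and we make no empirical claims.

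## References

Al Marjani A, Kocák T, Garivier A (2022) On the complexity of all ε-best arms identification. *ECML PKDD*.

Allen-Zhu Z, Li Y, Singh A, Wang Y (2021) Near-optimal discrete optimization for experimental design: A regret minimization approach. *Math. Programming* 186:439–478.

Anonymous. Pure exploration linear bandit drug discovery. Manuscript submitted to *Operations Research*.

Chen L, Gupta A, Li J, Qiao M, Wang R (2017) Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.

Degenne R, Ménard P, Shang X, Valko M (2020) Gamification of pure exploration for linear bandits. *ICML*.

Even-Dar E, Mannor S, Mansour Y (2006) Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

Farrell RH (1964) Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.

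Fiez T, Jain L, Jamieson K, Ratliff L (2019) Sequential experimental design for transductive linear bandits. *NeurIPS*.

Free SM, Wilson JW (1964) A mathematical contribution to structure-activity studies. *J. Med. Chem.* 7.

Garivier A, Kaufmann E (2016) Optimal best arm identification with fixed confidence. *COLT*.

Goldenshluger A, Juditsky A, Nemirovski A (2015) Hypothesis testing by convex optimization. *Electron. J. Statist.* 9.

Han TS, Verdú S (1993) Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.

Karnin Z (2016) Verification based solution for structured MAB problems. *NeurIPS*.

Katz-Samuels J, Jain L, Karnin Z, Jamieson K (2020) An empirical process approach to the union bound. *NeurIPS*.

Kelly F (1997) Charging and rate control for elastic traffic. *Eur. Trans. Telecommun.* 8.

Kiefer J, Wolfowitz J (1960) The equivalence of two extremum problems. *Canad. J. Math.* 12.

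Li Z, Ma T, Hua C, Zhu R (2025) Identifying all ε-best arms in (misspecified) linear bandits. arXiv:2510.00073.

Littlestone N, Warmuth MK (1994) The weighted majority algorithm. *Inform. Comput.* 108.

Maiti A, Xu Y, Jamieson K (2026) On the power of adaptivity for ε-best arm identification in linear bandits. *COLT*.

Mason B, Camilleri R, Mukherjee S, Jamieson K, Nowak R, Jain L (2022) Nearly optimal algorithms for level set estimation. *AISTATS*.

Mason B, Jain L, Tripathy A, Nowak R (2020) Finding all ε-good arms in stochastic bandits. *NeurIPS*.

Meisami A (2026) Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.

Negoescu DM, Frazier PI, Powell WB (2011) The knowledge-gradient algorithm for sequencing experiments in drug discovery. *INFORMS J. Comput.* 23.

Vershynin R (2018) *High-Dimensional Probability* (Cambridge University Press).

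Wyner AD (1975) The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

# E-Companion

## EC.1. Proof of Theorem 1

### EC.1.1. Preliminary: A Codebook That Is Hard to Detect

**LEMMA EC.1.** *Let $c_1=10^{-5}$ and $J(m)=\lceil e^{m/200}\rceil$. There is a universal integer $m_0$ such that the following holds for every $m\ge m_0$. There are vectors $u_1,\dots,u_{J(m)}$ spanning $\mathbb R^m$, and distributions $\pi_0,\pi_1$ of a vector $v\in\mathbb R^m$, with two properties.*

*(i) Under $\pi_0$, $|u_j^\top v|<1/2$ for all $j$. Under $\pi_1$, $u_j^\top v=1$ for one $j$, and $|u_j^\top v|<1/2$ for all others.*

*(ii) Let $h>0$. Suppose that a randomized procedure makes at most $c_1m^2/h^2$ observations $2h\lambda u_j^\top v+N(0,1)$, choosing $j$ and $\lambda\in[-1,1]$ adaptively. Then its output laws under $\pi_0$ and $\pi_1$ are within total variation distance $0.1$.*

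*Proof.* Write $J=J(m)$. Draw $x_1,\dots,x_J$ independently from $\gamma=N(0,I/m)$. Put $u_j=x_j/\|x_j\|^2$, and let $\pi_1$ be uniform on the $x_j$. As $m\to\infty$, the following hold with probability tending to one.

(a) $\|u_j\|^2\le4/3$ for all $j$. Indeed, $\mathbb P(\|x_j\|^2<3/4)\le e^{-m/64}$.

(b) $|u_j^\top x_l|<1/2$ for all $l\ne j$. Given $u_j$ with $\|u_j\|^2\le4/3$, each pair fails with probability at most $2e^{-3m/32}$.

(c) $|\pi_1(F)-\gamma(F)|\le e^{-m/500}$ for every set $F=\{f>0\}$ with $f$ a polynomial of degree at most 2. These sets have VC dimension at most $(m+1)(m+2)/2$. For a class of VC dimension $D'$, the expected uniform deviation is at most $C\sqrt{D'/J}$ (Vershynin 2018, Theorem 8.3.23). Here this is at most $Cme^{-m/400}$, and Markov's inequality applies.

Fix such vectors. They span $\mathbb R^m$ almost surely once $J\ge m$. Let $\pi_0$ be $\gamma$ conditioned on $\max_j|u_j^\top v|<1/2$. Then (i) holds, and $\pi_0$ is within total variation $2Je^{-3m/32}\le0.01$ of $\gamma$.

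For (ii) we compare $\gamma$ with $\pi_1$. Fix the procedure's randomness, and pad it with $\lambda=0$ to exactly $n=\lfloor c_1m^2/h^2\rfloor$ observations $Y$. Let $f(Y\mid v)$ be their density, and put
$$R_Y(v)=f(Y\mid v)\Big/\int f(Y\mid v')\,\gamma(dv').$$
For every $Y$, the function $\log R_Y$ is a polynomial of degree at most 2. Put $A=e^{m/1000}$. Integrating (c) over the level sets of $\min\{R_Y,A\}$ gives
$$\int R_Y\,d\pi_1\ \ge\ \int\min\{R_Y,A\}\,d\gamma-Ae^{-m/500}\ \ge\ 1-\int_{\{R_Y>A\}}R_Y\,d\gamma-e^{-m/1000}.$$
The left side is the likelihood ratio of the two laws of $Y$. Their total variation distance is therefore at most $\mathbb P(R_Y(v)>A)+e^{-m/1000}$, where $v\sim\gamma$ and $Y$ is generated from $v$.

Under this joint law, $\mathbb E\log R_Y(v)$ is the mutual information of $v$ and $Y$. Every posterior is Gaussian with covariance at most $I/m$. Each observation thus contributes at most $\frac12\cdot4h^2\cdot\frac4{3m}\le3h^2/m$, and the information is at most $3c_1m$. The negative part of $\log R_Y(v)$ has mean at most $\mathbb E[1/R_Y(v)]=1$. By Markov's inequality,
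$$\mathbb P(R_Y(v)>A)\le1000(3c_1m+1)/m=0.03+1000/m .$$
The three contributions sum to at most $0.1$ for large $m$. ∎

**Remark 3.** On the action set $\{u_j\}$ with $\theta=2hv$, the optimal value is below $h$ under $\pi_0$ and equals $2h$ under $\pi_1$. Estimating it within $h/3$ with probability $0.9$ therefore needs order $m^2/h^2$ samples. This exceeds the rate for the cube by a factor $\log m$, which answers the question of Meisami (2026).

### EC.1.2. Step 1: Reduction and Block Sizes

Take the arms $1,0\in\mathbb R$ with $\theta=2\varepsilon$ and $\varepsilon^2=2/t$. Then $r(\theta)=2$ and $T^*=t$, so $\mathcal N\ge ct\ell$. This proves the theorem when $d$ is at most any fixed constant. For larger $d$, it remains to prove
$$\mathcal N\ge ct\min\{r^2\ell,\,dL_0\}\quad\text{(Case 1)},\qquad \mathcal N\ge ct\min\{r^2L,\,dL_0\}\quad\text{(Case 2)},$$
because $\Phi$ is at most $\ell$ plus the sum of these two minima.

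Put $J_0=J(m_0)$ and
$$m=\max\{m_0,\lfloor L_0/(24J_0)\rfloor\},\qquad B=\lfloor d/(24J_0m)\rfloor,\qquad m'=\lfloor L/4\rfloor .$$
For large $d$ we have $B\ge1$, $Bm^2\ge c\,dL_0$, $m'\ge m_0$ and $J(m')+3\le K/2$. Also $J(m)\le6J_0K/d$, so $2BJ(m)\le K/2$.

### EC.1.3. Step 2: The Instances

Let $q=1$ in Case 1 and $q=m'+1$ in Case 2. Set
$$\alpha^2=\frac{24q}t,\quad \beta=\frac\alpha{r-1},\quad \varepsilon=10r\beta,\quad h^2=\frac6t,\quad \eta=\min\Big\{\frac1{\sqrt d},\frac\beta{2h}\Big\},\quad \theta_0=\varepsilon-\eta h .$$
The space has a coordinate $e_0$ with parameter $\theta_0$, one *visible* block, and $B$ *hidden* blocks $\mathbb R^m$ with parameters $2hv_1,\dots,2hv_B$. Write $u_j^{(i)}$ for the copy of $u_j$ in hidden block $i$. The arms are as follows.

- The *zero arm* $0$.
- The arm $z=(\alpha+\beta)e_0/\theta_0$, which has mean $\alpha+\beta$.
- The *hidden arms* $c_{ij}=e_0+\eta u_j^{(i)}$, which have means $\varepsilon+\eta h(2u_j^\top v_i-1)$.
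- The *probes* $-c_{ij}/\eta$ and $-e_0/\eta$.
- The *visible arms*, whose block is either *on* or *off*.

In Case 1 the visible block is one-dimensional, and its unit vector is the only visible arm. Its mean is $\varepsilon+\beta$ when on and $\varepsilon-\beta$ when off.

In Case 2 the visible block is $\mathbb R^{m'}$, with $u'_j,\pi'_0,\pi'_1$ from Lemma EC.1. The visible arms are $(\varepsilon-\beta)e_0/\theta_0+u'_j$. The block parameter is $2\beta v'$, where $v'\sim\pi'_1$ when on and $v'\sim\pi'_0$ when off.

By Step 1 there are at most $K$ arms, and the dimension is at most $d$. We use three priors, each with independent blocks:

- Under $\mathbb P_{\rm off}$, the visible block is off and all $v_i\sim\pi_0$.
- Under $\mathbb P_{\rm on}$, the visible block is on and all $v_i\sim\pi_0$.
- $\mathbb P_i$ is the same as $\mathbb P_{\rm on}$, except that $v_i\sim\pi_1$.

In all cases, visible and hidden arms have means above $\varepsilon-2\beta$, and probes have means at most $-\varepsilon/(2\eta)$. Under $\mathbb P_{\rm off}$ all means are below $\varepsilon$, so the zero arm is good.

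Under $\mathbb P_i$ the best mean is $\varepsilon+\beta$, and the bad arms are the zero arm and the probes. The margins $\alpha$ and $\beta$ are attained by $z$ and the zero arm. Thus $\theta$ is regular and $r(\theta)=r$.

### EC.1.4. Step 3: Bounding the Characteristic Time

Under $\mathbb P_i$, one hidden arm $c^*$ has mean $\varepsilon+\eta h$. Let $p$ be the equal mixture of three designs: the point mass on the probe $-c^*/\eta$, a G-optimal design for the probes within their span, and a G-optimal design for the visible arms within their span.

In the squared norm $\|\cdot\|^2_{V_p^{-1}}$, visible arms are at most $3q$ and probes are at most $3d$. Hidden arms and $z$ are at most $3d\eta^2\le3$, and $c^*$ is at most $3\eta^2$.

Use certificate (4) with anchor $c^*$. Its inequalities are of three kinds.

- The inequality showing that the zero arm is bad has slack $\eta h$. It contributes at most $3/h^2$ to the difficulty.
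- An inequality involving a probe has slack at least $\varepsilon/(2\eta)$. It contributes at most $48d\eta^2/\varepsilon^2\le1/\alpha^2$.
- Every other inequality has slack at least $\alpha$. It contributes at most $12q/\alpha^2$.

Hence $Q\le t/2$, and $T^*\le t$ by (3).

### EC.1.5. Step 4: Two Changes of Measure

Let $n_{\rm vis}=\ell/(20\beta^2)$ in Case 1 and $n_{\rm vis}=c_1m'^2/\beta^2$ in Case 2. Since $\beta^{-2}\ge tr^2/(96q)$, these are at least $ctr^2\ell$ and $ctr^2L$, respectively. Let $n_{\rm hid}=c_1Bm^2/(10h^2)\ge ct\,dL_0$, and put $n=\min\{n_{\rm vis},n_{\rm hid}\}$.

Fix a $\delta$-PAC algorithm. Let $E$ be the event that $\tau\le n$ and the output omits the zero arm. Then $\mathbb P_{\rm off}(E)\le\delta$.

We first show that $\mathbb P_{\rm on}(E)\le0.3$. In Case 1, fix the hidden parameters. The relative entropy between on and off over the first $\lfloor n\rfloor$ pulls is at most $2n\beta^2\le\ell/10$. By data processing, the probability $P$ of $E$ when the block is on satisfies $P\ell-\log2\le\ell/10$. Since $\ell\ge\log100$, this gives $P\le0.3$. In Case 2, apply Lemma EC.1(ii) to the visible block with scale $\beta$, simulating all other pulls. This gives $\mathbb P_{\rm on}(E)\le\delta+0.1$.

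Next, let $N_i$ count the pulls of the arms $c_{ij}$ and $-c_{ij}/\eta$ of block $i$ up to time $n$. Choose $i$ with $\mathbb E_{\rm on}N_i\le n/B$, and put $F=E\cup\{N_i>10n/B\}$. By Markov's inequality, $\mathbb P_{\rm on}(F)\le0.4$.

A procedure that simulates all other blocks can decide $F$ with at most $10n/B\le c_1m^2/h^2$ observations of block $i$. After known constants are subtracted, these observations have the form in Lemma EC.1(ii), with $\lambda=\eta$ or $\lambda=-1$. Hence $\mathbb P_i(E)\le\mathbb P_i(F)\le0.5$.

The zero arm is bad under $\mathbb P_i$, so $\mathbb P_i(\tau\le n)\le0.5+\delta$. Some instance drawn from this prior therefore has $\mathbb E_\theta\tau\ge0.49n$. This proves both cases. ∎

## EC.2. Proof of Theorem 2

Throughout, $p^\circ$ is a design with $\|a_j-a_1\|^2_{V_{p^\circ}^{-1}}\le2\rho g_j^2$ for all $j$.

### EC.2.1. Preliminary: Proof of Lemma 1

The first inequality is (3). For the second, consider (4) with $S=G$ and $b=1$. For $i\in G$, the slack of the pair $(i,j)$ satisfies
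$$\varepsilon-\Delta_i+\Delta_j\ge\max\{g_i,g_j\}. \tag{7}$$
For a bad arm $j$, the slack is $\Delta_j-\varepsilon\ge g_j$. The triangle inequality through $a_1$ now gives $H\le8\rho$.

For the third inequality, fix $D'<D$. Mix an optimal design with a small multiple of the uniform design. This gives an invertible $V_p$ such that $G(\theta+v)=G$ whenever $\|v\|_{V_p}\le D'$. Let $\|y\|_*=D'\|y\|_{V_p^{-1}}$, which is the maximum of $y^\top v$ over these $v$. Good arms stay good, so
$$\|a_i-a_j\|_*\le\varepsilon-\Delta_i+\Delta_j\qquad(i\in G,\ j\in[K]).$$
In particular $\|a_i-a_1\|_*\le\varepsilon-\Delta_i$ for every good arm $i$. The triangle inequality through the good arm that attains $\alpha$ gives
$$\|a_j-a_1\|_*\le\Delta_j+2\alpha\qquad(j\in[K]). \tag{8}$$

Now let $i$ be bad, and choose $v$ with $(a_i-a_1)^\top v=\|a_i-a_1\|_*$. Arm $i$ stays bad at $\theta+v$, so some arm $j$ satisfies
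$$\varepsilon<(a_j-a_i)^\top(\theta+v)\le\Delta_i-\Delta_j+\|a_j-a_1\|_*-\|a_i-a_1\|_* .$$
By (8), $\|a_i-a_1\|_*\le(\Delta_i-\varepsilon)+2\alpha\le2r(\Delta_i-\varepsilon)$.

Since $\alpha\le r\omega$, (8) also gives $\|a_j-a_1\|_*\le2r(\Delta_j+\omega)$. Thus $\|a_j-a_1\|_*\le2rg_j$ for every $j$, and $\rho\le4r^2/D'^2$. Letting $D'\uparrow D$ gives $\rho\le2r^2T^*$. ∎

### EC.2.2. Step 0: Correctness and Power of the Test

**LEMMA EC.2.** *A proposal with a wrong set is accepted with probability at most $\delta_k$. A proposal of difficulty $Q$ is accepted with probability at least $0.95$ if $N\ge CQ(\log(1/\delta_k)+L)$.*

*Proof.* If the set is wrong, some listed inequality fails at $\theta$. This inequality is fixed before the test samples are drawn, so (2) gives the first claim.

For the second claim, $\max_y|y^\top(\check\theta-\theta)|/\|y\|_{V^{-1}}\le C\sqrt L$ with probability at least $0.95$. If $L=\log eK$, this follows from a union bound over at most $K^2$ inequalities. If $L=d$, it follows from Markov's inequality applied to $\|\check\theta-\theta\|_V^2$. Every slack is at least $\|y\|_{V^{-1}}\sqrt{N/(2Q)}$, which gives the claim. ∎

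Since $\sum_k2\delta_k<\delta$, LinMARC returns a wrong set with probability at most $\delta$.

### EC.2.3. Step 1: The Logarithmic Design

**LEMMA EC.3.** *In every round of Algorithm 2, $\sum_{s,j}\nu(s,j)\,\sigma_{sj}^2/(g_s+g_j)^2\le8\rho/n$.*

*Proof.* For $s\ne j$, let
$$f_{sj}(p)=\|a_j-a_s\|^{-2}_{V_p^{-1}}=\min\{v^\top V_pv:(a_j-a_s)^\top v=1\}. \tag{9}$$
This function is concave in $p$, and the chosen design maximizes $\sum_{s\ne j}\nu(s,j)\log f_{sj}$. Let $p'$ be the average of $p^\circ$ and the uniform design, which is feasible. Comparing $p$ with $(1-x)p+xp'$ for $x\in(0,1)$ gives
$$\sum_{s\ne j}\nu(s,j)\log\big(1-x+x f_{sj}(p')/f_{sj}(p)\big)\le0 .$$
Dividing by $x$ and letting $x\downarrow0$ yields $\sum_{s\ne j}\nu(s,j)f_{sj}(p')/f_{sj}(p)\le1$. Finally, $1/f_{sj}(p')\le4\rho(g_s+g_j)^2$ by the triangle inequality, and $\sigma_{sj}^2\le2/(nf_{sj}(p))$ by (2). ∎

### EC.2.4. Step 2: Accuracy at All Gap Scales

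**LEMMA EC.4.** *If $N\ge C(\rho+d)L$, then with probability at least $0.9$ the estimate of the anchor pilot satisfies*
$$|(a_j-a_1)^\top(\hat\theta-\theta)|\le g_j/20\qquad\text{for all }j. \tag{10}$$

*Proof.* Suppose first that $L=d$. Then $\mathbb E\|\hat\theta-\theta\|^2_{V_{p^\circ}}=\sum_ip_i^\circ\,\mathbb E(a_i^\top(\hat\theta-\theta))^2\le2d/N$. The left side of (10) is at most $\sqrt{2\rho}\,g_j\|\hat\theta-\theta\|_{V_{p^\circ}}$, so Markov's inequality suffices.

Otherwise Algorithm 2 runs, with $n\ge C_0d$ and with $n/\rho$ at least a large universal constant. Within a round, let $e_{sj}=(\hat\mu_j-\hat\mu_s)-(\mu_j-\mu_s)$, and let $\Delta^\circ$ be the smallest gap among the candidates. Call a pair $(s,j)$ *rough* if
$$|e_{sj}|+10\sigma_{sj}>(g_s+g_j)/100 .$$
Fix an arm $j$. Call the round *clean for $j$* if the following hold.

(a) $w\{i:\Delta_i<\Delta^\circ\}\le1/20$.

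(b) For every candidate $s$, the set $\{i:(s,i)\text{ is rough}\}$ contains no candidate and has mass at most $1/20$ under each of $w$ and $u$.

(c) For every candidate $s$, $|e_{sj}|\le5\sigma_{sj}$ and $|e_{s1}|\le5\sigma_{s1}$.

**Claim 1: Given the past, a round is clean for $j$ with probability at least $0.9$.**

The arms $s$ with $w\{i:\Delta_i<\Delta_s\}\le1/20$ have $w$-mass at least $1/20$. Thus (a) fails with probability at most $0.95^{100}<0.01$.

Now condition on the candidates. By (2), $\mathbb E(|e_{si}|+10\sigma_{si})^2\le121\sigma_{si}^2$. By Lemma EC.3 and Markov's inequality, the expected $\nu$-mass of rough pairs is at most $121\cdot10^4\cdot8\rho/n$. If (b) fails, this mass is at least $1/30000$. So (b) fails with probability at most $0.01$ when $n/\rho$ is large enough. Finally, (c) fails with probability at most $400e^{-25/2}<0.01$.

**Claim 2: Suppose that the round is clean for $j$, arm 1 is $w$-marked, and arm $j$ is both $w$-marked and $u$-marked. Then $\sigma_{1j}\le g_j/4$.**

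Recall that $g_i\le\Delta_i+\omega$. The pivot $b$ looks at least as good as the best candidate, and this pair is not rough. Hence $\Delta_b-\Delta^\circ\le(\Delta_b+\Delta^\circ+2\omega)/100$, which gives
$$\Delta_b\le1.1\Delta^\circ+0.03\omega. \tag{11}$$

By (a) and (b), the arms $i$ with $\Delta_i\ge\Delta^\circ$ and $(b,i)$ not rough have $w$-mass at least $0.9$. For these arms, (11) gives
$$U_i\le\Delta_b-\Delta_i+(\Delta_b+\Delta_i+2\omega)/100\le\Delta_b-0.9\Delta^\circ+0.03\omega .$$
The right side therefore bounds $\bar U$. For $i\in\{1,j\}$, condition (c) gives $U_i\ge\Delta_b-\Delta_i+5\sigma_{bi}$. Both arms are $w$-marked, so
$$5\sigma_{bi}+0.9\Delta^\circ\le\Delta_i+0.03\omega\qquad(i\in\{1,j\}). \tag{12}$$
Taking $i=1$ gives $5\sigma_{b1}\le0.03\omega$ and $\Delta^\circ\le\omega/30$. By (11), $\Delta_b\le0.07\omega$.

For every $i$ with $(b,i)$ not rough, we now have
$$Z_i\le(g_b+g_i)/100+\Delta_b-|\Delta_i-\varepsilon|<0,$$
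because $g_b\le1.07\omega$ and $\omega\le g_i\le|\Delta_i-\varepsilon|$. These arms have $u$-mass at least $0.95$, so $\bar Z<0$. Since $j$ is $u$-marked, $Z_j<0$. With (c), this gives
$$5\sigma_{bj}\le|\Delta_j-\varepsilon|+\Delta_b\le1.07|\Delta_j-\varepsilon| .$$
Together with (12), we get $5\sigma_{bj}\le1.07g_j$. Hence $\sigma_{1j}\le\sigma_{b1}+\sigma_{bj}\le g_j/4$.

**Claim 3: Every arm is $w$-marked in at least $0.8M$ rounds, and likewise for $u$.**

Use unnormalized weights that start at 1. Each round multiplies their total by at most $0.91$. An arm that is marked $x$ times thus satisfies $0.9^x\le K\cdot0.91^M$. This gives $x\ge0.89M-10\log K\ge0.8M$.

**Conclusion.** By Claim 3, the three markings in Claim 2 occur together in at least $0.4M$ rounds. By Claim 1 and the Azuma–Hoeffding inequality, at most $0.2M$ rounds fail to be clean for $j$, except with probability $e^{-M/50}$. So with probability at least $1-Ke^{-M/50}$, every arm $j$ has $\sigma_{1j}\le g_j/4$ in at least $0.2M$ rounds.

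Let $W$ be the sum of the information matrices of all rounds. The minimum in (9) is superadditive in the matrix, so $\|a_j-a_1\|^2_{W^{-1}}\le g_j^2/(3.2M)$. The repeated pulls are a fixed design given the past. By the sub-Gaussian tail bound, they violate (10) with probability at most $2Ke^{-M/250}$. The two failure probabilities sum to less than $0.1$. ∎

### EC.2.5. Step 3: The Proposal of the Anchor Pilot

**LEMMA EC.5.** *If (10) holds, the anchor pilot proposes $G$ with difficulty at most $16H$.*

*Proof.* By (10), $\hat\Delta_1\le\max_j\{-\Delta_j+(\Delta_j+\omega)/20\}\le\omega/20$. Hence $|\hat\Delta_j-\Delta_j|\le g_j/10$ for all $j$. It follows that $S=G$, that $0.9\omega\le\hat\omega\le1.1\omega$, and that arm 1 is admissible. Every admissible $b$ has $\Delta_b\le0.11\omega+(\Delta_b+\omega)/10$, so $\Delta_b\le\omega/4$.

For $i\in G$, (7) and (10) show that the slack of the pair $(i,j)$ is estimated with relative error at most $0.1$. For a bad arm $j$ and an admissible $b$, the slack is at least $\frac34(\Delta_j-\varepsilon)$. Its estimation error is at most $(g_b+g_j)/20\le\frac{2.25}{20}(\Delta_j-\varepsilon)$.

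So for every admissible anchor and every design, the estimated and true difficulties are within a factor 4. Comparison with anchor 1 bounds the proposed difficulty by $4\cdot2\cdot4\cdot H/2=16H$. ∎

### EC.2.6. Step 4: The Proposal of the Design Pilot

**LEMMA EC.6.** *If $N\ge C\,dL_0T^*$, then with probability at least $0.9$ the design pilot proposes $G$ with difficulty at most $41T^*$.*

*Proof.* Let $\sigma^2=2d/N=2/n_0$ and $e_i=x_i(0)-\mu_i$. By (2), each $e_i$ is sub-Gaussian with variance proxy $\sigma^2$. There is a random variable $X\ge0$ with
$$\mathbb EX\le2\sigma^2L_0,\qquad \mathbb E\sum_i(e_i^2-X)_+\le2d\sigma^2. \tag{13}$$
If $L_0=d$, take $X=\max_ie_i^2\le\sigma^2\|\hat\theta-\theta\|_V^2$. Otherwise take $X=2\sigma^2L_0$. Integrating the tail then bounds each term of the sum by $4\sigma^2e^{-L_0}=4\sigma^2d/(eK)$.

Let $S_i$ be the running sum of the noise of arm $i$ in step 2 of the pilot. Then
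$$x_i(s)-\mu_i=\frac{n_0e_i}{n_0+n_i}+\frac{S_i}{n_0+n_i}. \tag{14}$$

*Error on the sampled arms.* Evaluate (14) at each pulled arm just before its pull, and sum the squares of each term over the $N$ pulls. Since $\sum_{n\ge0}n_0^2/(n_0+n)^2\le2n_0$, the first term contributes at most $NX+2n_0\sum_i(e_i^2-X)_+$. By (13), this has mean at most $N\sigma^2(2L_0+4)$.

For the second term, use the potential $\sum_iS_i^2/(n_0+n_i)$, which starts at zero and stays nonnegative. A pull of arm $i$ changes it in conditional mean by at most $1/n_0-\frac12S_i^2/(n_0+n_i)^2$. The second term therefore contributes at most $2N/n_0=N\sigma^2$ in expectation. For the uniformly chosen $s$, we conclude that
$$\mathbb E|x(s)-\mu|^2_{p_s}\le2\sigma^2(2L_0+5).$$

*Error on a fixed arm.* Let $\Xi_i$ be the martingale that adds the noise of the $n$th pull of arm $i$ with weight $1/(n_0+n)$. Its second moment is at most $1/n_0$. Summation by parts gives $|S_i|/(n_0+n_i)\le2\max|\Xi_i|$. By Doob's inequality and (14),
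$$\mathbb E\max_s(x_i(s)-\mu_i)^2\le2\sigma^2+32/n_0=18\sigma^2 .$$

*The chosen design.* Let $p^*$ attain $D$. By these two bounds and Markov's inequality, with probability at least $0.95$ the three quantities $|x(0)-\mu|_{p^*}$, $|x(s)-\mu|_{p^*}$ and $|x(s)-\mu|_{p_s}$ are at most $D/4$. The first bound gives $S=G$. The other two give
$$\mathrm{dist}_{p_s}(\mu,G)\ge\mathrm{dist}_{p_s}(x(s),G)-D/4\ge\mathrm{dist}_{p^*}(x(s),G)-D/4\ge D/2 .$$
Hence $\mathrm{dist}_{\bar p}(\mu,G)\ge D/(2\sqrt2)\ge D/3$.

*The certificate.* By (2), $\|\tilde\theta-\theta\|_{V_{\bar p}}\le D/9$ with probability at least $0.95$. Every listed inequality then has
$$\|y\|_{V_{\bar p}^{-1}}=\|\tilde\theta-\pi\|_{V_{\bar p}}\ge\frac{2D}9,\qquad \frac{y^\top(\theta-\pi)}{\|y\|_{V_{\bar p}^{-1}}}\ge\|\tilde\theta-\pi\|_{V_{\bar p}}-\|\tilde\theta-\theta\|_{V_{\bar p}}\ge\frac D9 .$$
So $Q\le81/D^2\le41T^*$. ∎

### EC.2.7. Step 5: Bounding the Expected Number of Samples

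Note that $H\le8\rho$ and $L\le dL_0$. By Lemmas EC.2 and EC.4–EC.6, phase $k$ stops with conditional probability at least $3/4$ whenever its budget satisfies
$$N\ge C\min\big\{H\log(1/\delta_k)+(\rho+d)L,\ \ T^*(\log(1/\delta_k)+dL_0)\big\}. \tag{15}$$
Since $k\le\log_2N$, we have $\log(1/\delta_k)\le\log(4/\delta)+2\log\log_2N$. For every constant $C$ there is a constant $C'$ such that $N\ge C'x\log\log(x+e^e)$ implies $N\ge Cx\log\log_2N$. Hence (15) holds for every budget $N\ge N^*$, where $N^*$ is a constant multiple of the minimum in (5).

Let $k^*$ be the first phase whose budget is at least $N^*$. Phase $k^*+j$ is reached with probability at most $4^{-j}$. Therefore
$$\mathbb E\tau\le7N_0\Big(\sum_{k\le k^*}2^k+\sum_{j\ge1}2^{k^*+j}4^{-j}\Big)\le C(N_0+N^*).$$
This proves (5) and almost sure termination on regular instances. ∎

## EC.3. Proof of Theorem 3

The lower bound is Theorem 1. For the upper bound, note that $L$ and $dL_0$ are nondecreasing in $d$ and $K$ on the range $d\le K$. Consider an instance with $r(\theta)\le r$ and $T^*\le t$. Lemma 1 and $t\ge d$ give $H\le16r^2t$ and $\rho+d\le3r^2t$. Also $\log(1/\delta_k)\le Ck\ell$.

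The right side of (15) is therefore at most
$$Ckt\min\{r^2(\ell+L),\ \ell+dL_0\}\le Ck\,t\,\Phi .$$
Run LinMARC with $N_0=\lceil C't\Phi\rceil$ for a large universal constant $C'$. Then (15) holds in every phase, and
$$\mathbb E\tau\le7N_0\sum_{k\ge1}2^k4^{-(k-1)}=28N_0\le C\,t\,\Phi .\qquad ∎$$
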